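\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{main-question}{Main Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\ZZ{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\diag{\operatorname{diag}}
\def\rank{\operatorname{rank}}

\title{Memory networks that remain flexible after learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold-linear network of rank $1$ can learn any pattern through an arbitrarily small change of its weights, but it does not yet hold any memories. We ask which collections of memories a network can hold while every other pattern remains flexible. Under a mild topological condition on the collection, and a generic condition on the timescales, the answer is that the memories must be the chains of a partial order, and the network must be the sum of a rank $1$ matrix and a feedforward one. Conversely, every partial order can be learned in this way, starting from any rank $1$ network. Under the same condition on timescales, we find the exact maximal flexibility of a rank $r$ network on $n$ neurons for all $r\le n-2$, and describe the networks attaining it. For $r\le n/2+1$ the maximum is $2^n-n-r$, so nearly maximal flexibility does not force low rank.
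\end{abstract}

\begin{small}
\tableofcontents
\end{small}

\section{Introduction}

A brain area that learns quickly must also be able to keep learning. Curto, Degeratu and Itskov \cite{CDI} modeled the first of these abilities by calling a memory pattern \emph{flexible} if it can be both encoded and unencoded by arbitrarily small synaptic changes. They proved that all patterns of two or more neurons are flexible precisely when the network has rank $1$.

Such a network, however, has not learned anything. Moreover, the perturbation used in \cite[Proposition 4.4]{CDI} to store a single pattern leaves no pattern flexible. It is natural to wonder whether this loss can be avoided.

\begin{main-question}[version 1]
What can a maximally flexible network learn without giving up its flexibility?
\end{main-question}

\subsection{Stable sets and flexible sets}

A \emph{threshold-linear network} $(J,D)$ on the neurons $[n]=\{1,\dots,n\}$ has dynamics
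$$\dot x=-Dx+[Jx+b]_+ ,$$
where $D$ is a positive diagonal matrix, $J$ is the matrix of connection strengths, and $b$ is an external input. We write
$$M=D-J,$$
and assume that $M$ has positive diagonal. The \emph{rank} of the network is $\rank M$. All of our networks are unconstrained in the sense of \cite{CDI}: every weight may be perturbed, and every set of neurons is a clique.

The memories of a network are the sets of neurons that support an asymptotically stable fixed point for some input. By \cite{HSS} and \cite[Theorem 1.2]{CDI}, they can be read off from the principal submatrices $M_\sigma$. Accordingly, we call a nonempty set $\sigma\subset[n]$ \emph{stable}, \emph{marginal} or \emph{unstable} when the largest real part of an eigenvalue of $-M_\sigma$ is negative, zero or positive.\footnote{If $M_\sigma$ has a nontrivial Jordan block at $0$, a marginal set in this sense need not support a Lyapunov stable fixed point. This does not affect our results: whenever we prove that a set is flexible, the relevant sets of the perturbed networks are strictly stable or strictly unstable.}

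\begin{definition}[flexible set \cite{CDI}]
A set $\sigma$ is \emph{flexible} if there are arbitrarily small perturbations of $J$ for which $\sigma$ is an inclusion-maximal stable set, and arbitrarily small perturbations for which it is an inclusion-minimal unstable set. The \emph{flexibility} of a network is its number of flexible sets.
\end{definition}

\subsection{Fully flexible networks and their codes}

A stable set is never flexible. The best one can hope for after learning is therefore the following.

\begin{definition}[code, fully flexible network]
The \emph{code} of a network is its collection of stable sets. The network is \emph{fully flexible} if every nonempty set outside its code is flexible.
\end{definition}

\begin{main-question}[version 2]
Which codes belong to fully flexible networks, and what do these networks look like?
\end{main-question}

\noindent The rank $1$ theorem \cite[Theorem 1.8]{CDI} is the case where the code consists of the single neurons.

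Our answer involves two conditions. The first concerns timescales.

\begin{definition}[non-oscillatory network]
A network is \emph{non-oscillatory} if no $M_\sigma$ has a nonzero, purely imaginary eigenvalue.
\end{definition}

\noindent Replacing $(J,D)$ by $(TJ,TD)$, with $T$ positive diagonal, changes the speeds of the neurons but not the fixed points or the rank. For \emph{every} network, almost every such change makes it non-oscillatory (Proposition~\ref{prop:generic}).

The second condition concerns the code. Two neurons \emph{co-fire} if they lie in a common set of the code. Let $\Gamma$ be the graph of co-firing pairs, let $G$ be its complement, and let $X(G)$ be the clique complex of $G$.

\begin{definition}[thin code]\label{def:thin}
A code is \emph{thin} if
\begin{enumerate}
\item[(a)] $H_1(X(G);\ZZ)=0$, and
\item[(b)] the vertices of each edge and of each triangle of $\Gamma$ have a common neighbor in $G$.
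\end{enumerate}
\end{definition}

\noindent A code is thin if each neuron co-fires with fewer than $n/4-1$ others, or if a single neuron co-fires with none (Lemma~\ref{lem:thin}).

\subsection{Statement of the Main Results}

Let $\prec$ be a strict partial order on $[n]$. Its \emph{order complex} is the collection of its nonempty chains. Our first result is that every order complex can be learned at no cost to any other pattern.

\begin{theorem}\label{thm:exist}
For every partial order on $[n]$, every rank $1$ network on $n$ neurons has arbitrarily small perturbations that are fully flexible and non-oscillatory, and whose code is the order complex.
\end{theorem}

\noindent Among thin codes, there are no other possibilities:

\begin{theorem}\label{thm:converse}
Let $(J,D)$ be a fully flexible, non-oscillatory network with a thin code. Then the code is the order complex of a partial order $\prec$. Moreover, $-D+J$ is the sum of a rank $1$ matrix and a matrix $N$ such that $N_{ij}\neq0$ if and only if $i\prec j$.
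\end{theorem}

\noindent The learned part $N$ is thus feedforward and transitive. Neither thinness nor the absence of oscillations can be dropped (Section~\ref{sec:examples}).

\begin{example}
Place $n\ge13$ neurons on a ring, and take as code the single neurons and the adjacent pairs. This code is thin. It is an order complex exactly when the edges of the ring can be oriented alternately. Hence it belongs to a fully flexible, non-oscillatory network if and only if $n$ is even.
\end{example}

The networks of Theorem~\ref{thm:exist} can have large rank, and they turn out to include the most flexible networks of their rank. Write $n=n_1+\dots+n_m$, where the nonnegative integers $n_i$ differ by at most $1$, and set
$$F(n,m)=\sum_{i=1}^m\,(2^{n_i}-1).$$
We call a matrix $N$ \emph{acyclic} if the directed graph with an arc $i\to j$ for each $N_{ij}\ne0$ has no loops or directed cycles.

\begin{theorem}\label{thm:rank}
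Let $1\le r\le n-2$ and $m=n-r+1$. The maximal flexibility of a non-oscillatory rank $r$ network on $n$ neurons is
$$2^n-1-F(n,m).$$
If a network attains it, then $-D+J$ is the sum of a rank $1$ matrix and, after reordering the neurons, a block-diagonal matrix with blocks of sizes $n_1,\dots,n_m$. Each block is acyclic and has a directed path through all of its neurons.
\end{theorem}

\noindent For $r\le n/2+1$ the maximum is $2^n-n-r$, so each additional unit of rank costs exactly one flexible set. For $r\le(1-c)n$, with $c>0$ fixed, all but $O(n)$ of the $2^n$ patterns can be flexible.

\subsection{Discussion}

The closest earlier work is \cite{CDI}. Its rank $1$ theorem for unconstrained networks corresponds to the empty partial order, and its completion result is an ingredient in our proof of Theorem~\ref{thm:converse}. Its authors also asked how flexibility depends on rank \cite[Section 1.6]{CDI}. Theorem~\ref{thm:rank} settles the extremal form of that question for non-oscillatory networks, apart from the two largest ranks. Codes stored by \emph{symmetric} perturbations of rank $1$ networks were described in \cite{CDI2} using distance geometry, with no requirement that other patterns stay flexible. Feedforward graphs also appear in \cite{CLM}, where ``flexible'' refers to a different property of graphs.

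Asymmetry is essential for our results. A symmetric, fully flexible network with a thin code stores only single neurons, and a symmetric network of rank $n/2$ has at least $2^{n/2}-1$ nonempty sets that are not flexible (Remark~\ref{rem:sym}). In this model, then, the demand that a network stay ready to learn is by itself enough to impose an ordering on the neurons within each memory.

We leave several cases open. We do not classify codes that are not thin, and we do not treat constraint graphs. For $r=n-1$, our proof only places the maximal flexibility between $2^n-1-F(n,2)$ and $2^n-1-F(n,3)$. For $r=n$, the formula of Theorem~\ref{thm:rank} is false (Example~\ref{ex:small}).

Section~\ref{sec:minors} translates flexibility into statements about principal minors. Section~\ref{sec:matrices} contains the linear algebra, and does not refer to networks. The three theorems are proved in Section~\ref{sec:proofs}.

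\section{Flexible sets have vanishing principal minors}\label{sec:minors}

For $\tau\subset[n]$, let
$$f_\tau(z)=\det(I+zM_\tau)=\sum_{\rho\subset\tau}\det(M_\rho)\,z^{|\rho|},\qquad \det M_\emptyset=1 .$$
The roots of $f_\tau$ are the reciprocals of the nonzero eigenvalues of $-M_\tau$. A polynomial is \emph{Hurwitz} if all of its roots have negative real part. Thus $\tau$ is stable if and only if $f_\tau$ is Hurwitz of degree $|\tau|$. Factoring $f_\tau$ over the reals also shows that $\tau$ is unstable whenever $f_\tau$ has a negative coefficient.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] A flexible set is not contained in a stable set and does not contain an unstable set. In particular, it is marginal.
\item[(ii)] In a non-oscillatory network, every marginal set $\sigma$ has $\det M_\sigma=0$.
\item[(iii)] Conjugating $M$ by an invertible diagonal matrix preserves the stable, unstable and flexible sets.
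\item[(iv)] If $\sigma$ is flexible for a sequence of matrices tending to $M$, then it is flexible for $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stable and unstable sets persist under small perturbations, which gives (i) (cf.\ \cite[Lemma 4.1]{CDI}). Diagonal conjugation preserves the spectra of all principal submatrices, which gives (iii). Parts (ii) and (iv) follow from the definitions.
\end{proof}

\begin{proposition}\label{prop:generic}
For every network $(J,D)$ and almost every positive diagonal matrix $T$, the network $(TJ,TD)$ is non-oscillatory.
\end{proposition}

\begin{proof}
Fix $\tau$, and let $g(x)=\det(I+\diag(x)M_\tau)$. We claim that $g(x)$ and $g(-x)$ are coprime. If $h$ is a common irreducible factor, then $h(x)$ and $h(-x)$ both divide $g$. Since $g$ has degree $1$ in each variable, distinct irreducible factors of $g$ share no variable. As $h(0)\ne0$, it follows that $h(-x)=h(x)$. If $x_j$ occurs in $h$, the coefficient of the monomial $x_j$ in $g$ is then zero. But this coefficient is $M_{jj}>0$, and the claim follows.

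The real points $x$ with $g(ix)=g(-ix)=0$ therefore form an algebraic set of dimension at most $|\tau|-2$. If $(TM)_\tau$ has a nonzero imaginary eigenvalue, the diagonal of $T_\tau$ is a real multiple of such a point. These multiples form a set of measure zero.
\end{proof}

\section{Matrix-theoretic results}\label{sec:matrices}

In this section $\one$ is the square matrix of all ones, and $T$ is a positive diagonal matrix.

\subsection{Rank 1 plus acyclic matrices}

We begin with a weighted form of an identity of Stanley \cite{Stanley}.

\begin{lemma}[path formula]\label{lem:path}
If $W$ is a strictly upper triangular $k\times k$ matrix, then
$$\det(\one-W)=W_{12}W_{23}\cdots W_{k-1,k}.$$
\end{lemma}

\begin{proof}
Subtract the last row from the others, and expand along the first column. The remaining minor is triangular.
\end{proof}

\noindent For acyclic $W$, it follows that $\det(\one-W)_\tau$ is the product of the weights along the directed path with vertex set $\tau$, and is zero if there is no such path.

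\begin{lemma}\label{lem:completion}
Let $M$ have positive diagonal, and let $G$ be a graph on $[n]$ with $H_1(X(G);\ZZ)=0$. Suppose $\det M_\tau=0$ for every edge and every triangle $\tau$ of $G$. Then $M$ is diagonally conjugate to a matrix $T(\one-W)$, where $W$ vanishes on the diagonal and on the edges of $G$. If the elements of $\tau$ have a common neighbor $k$ in $G$, then
$$\det M_{\tau\cup\{k\}}=0\iff\det W_\tau=0 .$$
\end{lemma}

\begin{proof}
Under these hypotheses, \cite[Proposition 3.9 and Lemma 3.11]{CDI} provide a rank $1$ matrix $xy^\top$ that agrees with $M$ on the diagonal and on the edges of $G$. Conjugation by $\diag(y)$ turns $xy^\top$ into $T\one$, with $T_{ii}=x_iy_i>0$. This proves the first statement. Row $k$ and column $k$ of $(\one-W)_{\tau\cup\{k\}}$ consist of ones. Subtracting row $k$ from the other rows shows that the determinant equals $\det(-W_\tau)$.
\end{proof}

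We say that $W$ is \emph{supported on} a partial order $\prec$ if $W_{ij}>0$ for $i\prec j$, and $W_{ij}=0$ otherwise. By Lemma~\ref{lem:path}, the principal minors of $M=T(\one-W)$ are then positive on chains and zero on all other sets. Hence $f_\tau$ has positive coefficients, and its degree is the size of a largest chain in $\tau$. Given $T$, we call such a matrix $W$ \emph{admissible} if every $f_\tau$ is Hurwitz.

The next lemma adds one root at a time, as in the stabilization theorem of Fisher and Fuller \cite{FF}.

\begin{lemma}\label{lem:admissible}
Let $W$ be admissible and supported on $\prec$. Let $\prec'$ be a partial order containing $\prec$, all of whose new relations (if any) involve one index $p$. Then every $W'$ that is supported on $\prec'$ and sufficiently close to $W$ is admissible.
\end{lemma}

\begin{proof}
Deleting $p$ from a chain of $\prec'$ leaves a chain of $\prec$, so the degree of each $f_\tau$ grows by at most $1$. By Rouch\'e's theorem, the old roots move only slightly, and they remain closed under conjugation. The additional root, if there is one, is therefore real. It is negative because the coefficients are positive.
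\end{proof}

\subsection{Isolating one singular submatrix}

When $W$ is admissible, all sets that are not chains are singular. We need to push one of them across the boundary of stability while its singular subsets and supersets move in the opposite direction. To first order, this means separating its null vectors from theirs by a linear functional.

\begin{definition}[staircase]
Let $R$ be a finite, totally ordered set, and adjoin a last element $\infty$. A \emph{staircase} on $R$ consists of functions $\varphi$, $\psi$ and $w_r$ $(r\in R)$ on $R\cup\{\infty\}$, where $\varphi$ and $\psi$ are positive, and $w_r$ is positive after $r$ and zero elsewhere.
\end{definition}

\noindent For $\rho\subset R$, consider the equations
\begin{equation}\label{eq:null}
y_\varphi\,\varphi(t)+y_\psi\,\psi(t)+\sum_{r\in\rho}y_r\,w_r(t)=0,\qquad t\in\rho\cup\{\infty\}.
\end{equation}
This system is triangular, and has a unique solution $y^\rho$ with $y_\varphi=1$. We set $y^\rho_r=0$ for $r\notin\rho$. We call $S\subset R$ \emph{exposed} for $(\varphi,\psi)$ if some linear functional vanishes at $y^S$ and is positive at every $y^\rho$ with $\rho\ne S$. If $R$ is empty, the empty set is exposed.

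The first equation in \eqref{eq:null} gives $y_\psi<0$. Interchanging $\varphi$ and $\psi$ thus rescales every $y^\rho$ by a negative number, and does not change which sets are exposed.

\begin{lemma}[peeling lemma]\label{lem:peel}
Let $r$ be the first element of $R$. Suppose that $\varphi/\psi$ has a strict minimum $\theta$ at $r$ on $R\cup\{\infty\}$, and put $\chi=\varphi-\theta\psi$. Then $S$ is exposed in each of the following cases:
\begin{enumerate}
\item[(a)] $r\notin S$, and $S$ is exposed for $(\varphi,\psi)$ on $R\setminus\{r\}$;
\item[(b)] $r\in S$, and $S\setminus\{r\}$ is exposed for $(\chi,w_r)$ on $R\setminus\{r\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\chi$ vanishes at $r$ and is positive after $r$. Put $\ell(y)=-y_\psi-\theta y_\varphi$, so that $y_\varphi\varphi+y_\psi\psi=y_\varphi\chi-\ell(y)\psi$.

If $r\notin\rho$, then $y^\rho_r=0$, and the first equation in \eqref{eq:null} gives $\ell(y^\rho)>0$. In this case $y^\rho$ is also the solution for $(\varphi,\psi)$ on $R\setminus\{r\}$.

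If $r\in\rho$, the first equation gives $\ell(y^\rho)=0$. The other equations are those of $\rho\setminus\{r\}$ for $(\chi,w_r)$, with $y_\varphi$ and $y_r$ as the first two unknowns. In particular, $y^\rho_r<0$.

Let $\beta$ be the functional supplied by the hypothesis. For large $K$, the functional $\beta-Ky_r$ exposes $S$ in case (a), and $\beta+K\ell$ exposes $S$ in case (b).
\end{proof}

The following is the main result of this subsection.

\begin{proposition}\label{prop:isolate}
Let $\prec$ be a partial order on $[n]$, and let $a_1,\dots,a_n>0$ satisfy $a_i\ge a_j$ whenever $i\prec j$. Suppose that the matrix
\begin{equation}\label{eq:W}
W_{ij}=\begin{cases}a_j&\text{if } i\prec j,\\ 0&\text{otherwise}\end{cases}
\end{equation}
is admissible, and that $\sigma$ is not a chain. Then there are matrices $M^s$ and $M^u$, arbitrarily close to $T(\one-W)$, such that
\begin{enumerate}
\item[(i)] $-M^s_\sigma$ is stable, and $\det M^s_\tau<0$ for all $\tau\supsetneq\sigma$;
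\item[(ii)] $\det M^u_\sigma<0$, and $-M^u_\tau$ is stable for all nonempty $\tau\subsetneq\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: splitting the indices.}
Remove the least element of $\sigma$ repeatedly, for as long as one exists. The removed elements form a chain $C$, which lies below the rest of $\sigma$. Since $\sigma$ is not a chain, $\sigma\setminus C$ has two distinct minimal elements $u$ and $v$, which we label so that $a_v\le a_u$. Let
$$L=\{l : l\prec u \text{ or } l\prec v\},\qquad R=[n]\setminus(L\cup\{u,v\}).$$
Both $L$ and $L\cup\{u,v\}$ are closed downward, and $\sigma\cap L=C$.

We will order $L$ and $R$ totally, compatibly with $\prec$. Placing $L$ before $\{u,v\}$, and $\{u,v\}$ before $R$, then extends $\prec$ to an order $<$ whose only incomparable pair is $\{u,v\}$. At the same time we will change $W$, in finitely many arbitrarily small steps, into a matrix supported on $<$. The submatrix $W_\sigma$ will stay admissible throughout.

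\smallskip
\emph{Step 2: the rows.}
For $p\in\{u,v\}\cup R$, regard row $p$ as the function on $R\cup\{\infty\}$ given by $t\mapsto W_{pt}/a_t$ and $\infty\mapsto1$. Initially it is the indicator function of $\{t: p\prec t\}\cup\{\infty\}$. We will turn these rows into a staircase in which $\sigma\cap R$ is exposed.

For $Q\subset R$, call a function on $Q\cup\{\infty\}$ \emph{increasing} if it is positive and injective, preserves $\prec$, and is largest at $\infty$. Each initial row is a limit of increasing functions with value $1$ at $\infty$, as one sees by taking convex combinations with one such function.

First replace row $v$ by a nearby increasing function $\varphi$ with $\varphi(\infty)=1$. We then list the elements of $R$ in stages. A stage starts with the set $Q$ of elements not yet listed, an increasing function $\varphi$ on $Q\cup\{\infty\}$, and an index $p\in\sigma$ whose row is still unchanged. At first $Q=R$ and $p=u$. The stage lists some elements of $Q$, and replaces row $p$ on $Q$ by a nearby positive function $\psi$, keeping its value at $\infty$. There are two cases.

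\emph{Case A: some element of $\sigma\cap Q$ is not above $p$.}
Let $r$ be a minimal such element, and list $\{t\in Q:t\preceq r\}$ as $t_1,\dots,t_k=r$, compatibly with $\prec$. None of these elements is above $p$, so only $r$ belongs to $\sigma$. For small $\theta>0$, set
$$\psi(t_i)=\frac ik\,\theta\,\varphi(t_i),\qquad \psi=\theta\varphi+\chi\ \text{ on the rest of } Q\cup\{\infty\},$$
where $\chi$ is increasing, is close to row $p$, and has $\chi(\infty)=1-\theta\varphi(\infty)$. At each $t_i$, the ratio $\psi/\varphi$ is strictly smaller than at all later or unlisted points.

\emph{Case B: every element of $\sigma\cap Q$ is above $p$.}
First list the elements $t_1,\dots,t_k$ of $Q$ that are not above $p$, compatibly with $\prec$. None of them belongs to $\sigma$. Set $\psi(t_i)=i\,\theta\,\varphi(t_i)$, and leave row $p$ unchanged elsewhere. For small $\theta>0$, the ratio $\psi/\varphi$ is again strictly smaller at each $t_i$ than at all later or unlisted points.

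On the rest of $Q$ we have $\psi=1$. Continue listing in increasing order of $\varphi$, and stop after the first element $r$ of $\sigma$, or when $Q$ is exhausted. Since $\psi(\infty)\le1$, the ratio $\varphi/\psi$ is strictly smaller at each of these elements than at all later or unlisted points. If $r$ exists, then for the same reason $\chi=\varphi-\varphi(r)\psi$ is increasing on the unlisted points, including $\infty$.

In either case, if unlisted elements of $R$ remain, the next stage starts with $\chi$ and $r$ in place of $\varphi$ and $p$. When all of $R$ has been listed, we make each row indexed by $R\setminus\sigma$ slightly positive wherever it vanishes after its own index. The rows now form a staircase, with rows $v$ and $u$ as its first two functions. Apply Lemma~\ref{lem:peel} to the elements of $R$ from last to first, interchanging $\varphi$ and $\psi$ where needed. It shows that $\sigma\cap R$ is exposed.

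To check admissibility, note that each change to $W_\sigma$ affects a single row $p$, and puts $p$ below all later elements of $\sigma$. The current predecessors of $p$ in $\sigma$ are already below these elements, and the set of these elements is closed upward in $\sigma$. The support of $W_\sigma$ thus remains a partial order. By Lemma~\ref{lem:admissible}, $W_\sigma$ stays admissible if each change is small enough.

\smallskip
\emph{Step 3: the columns.}
Reverse the order on $L$. For $p\in\{u,v\}\cup L$, regard column $p$ as the function on $L\cup\{\infty\}$ given by $l\mapsto W_{lp}/a_p$ and $\infty\mapsto a_v/a_p$. On $L$, this is the indicator function of the elements above $p$ in the reversed order. Its value at $\infty$ is $1$ for $p=v$, and is at most $1$ for $p\in\{u\}\cup C$.

Repeat Step 2 with these columns. Since $C$ is a chain below $u$, only Case B occurs, and there we used only that $0<\psi(\infty)\le1$. We obtain a staircase in which $\sigma\cap L$ is exposed. No entry used in Step 2 is affected, and the support of $W_\sigma$ does not change.

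Finally, give small positive values to the remaining zero entries $W_{lt}$ with $l\in L$ and $t\in R$. None of them lies in $W_\sigma$. Now $W$ is supported on $<$, and $W_\sigma$ is admissible.

\smallskip
\emph{Step 4: the last perturbation.}
Let $Z=\one-W$, and let $\tau$ contain $u$ and $v$. Let $y^\tau$ be the solution of \eqref{eq:null} for the rows, with $\rho=\tau\cap R$. It is supported on $\{u,v\}\cup\rho$. The equation at $\infty$ says that its entries sum to zero. The other equations, together with the support of $W$, give $(y^\tau)^\top W_\tau=0$. Thus $y^\tau$ is a left null vector of $Z_\tau$. In the same way, the solution for the columns with $\rho=\tau\cap L$ becomes a right null vector $x^\tau$ after its $p$th entry is divided by $a_p$.

Normalize so that $x^\tau_u=y^\tau_u=1$. By Steps 2 and 3 there are vectors $\beta$ and $\gamma$, independent of $\tau$, such that
$$\beta\cdot y^\tau+\gamma\cdot x^\tau\ge0,\qquad\text{with equality if and only if }\tau=\sigma .$$
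Choose $\delta>0$ below all positive values of this expression, and put
$$E=\beta e_u^\top+e_u\gamma^\top-\delta\,e_ue_u^\top .$$
The set $\tau\setminus\{u\}$ is a chain for $<$, so $c_\tau=\det Z_{\tau\setminus\{u\}}>0$. The adjugate of $Z_\tau$ is therefore $c_\tau x^\tau(y^\tau)^\top$, and
$$\det(Z+\eta E)_\tau=\eta\,c_\tau\,(\beta\cdot y^\tau+\gamma\cdot x^\tau-\delta)+O(\eta^2).$$
For small $\eta\ne0$, this has the sign of $-\eta$ if $\tau=\sigma$, and the sign of $\eta$ for every other $\tau\supset\{u,v\}$.

Now use the admissibility of $W_\sigma$. If a nonempty $\tau\subset\sigma$ does not contain both $u$ and $v$, then $-(TZ)_\tau$ is stable, and it remains so for small $\eta$. If $\{u,v\}\subset\tau\subset\sigma$, then $f_\tau$ is Hurwitz of degree $|\tau|-1$. So $-(TZ)_\tau$ has a simple eigenvalue $0$, and its other eigenvalues have negative real part. After the perturbation, it is stable exactly when $\det(Z+\eta E)_\tau>0$. Hence $T(Z+\eta E)$ satisfies (i) for small $\eta<0$, and (ii) for small $\eta>0$.
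\end{proof}

\subsection{Nonvanishing principal minors and rank}

Call $\tau$ \emph{nonsingular} if $\det M_\tau\neq0$; this includes the empty set. A matrix of large rank need not have a nonsingular set as large as its rank. If the diagonal is nonzero, however, the nonsingular sets cover the indices evenly. We deduce this from Edmonds' theorem \cite{Edmonds}, \cite[Section 41.4]{Schrijver}: the convex hull of the common bases of two matroids is the intersection of their base polytopes. The base polytope of a matroid consists of the nonnegative weightings in which each subset has weight at most its rank, with equality for the ground set.

\begin{proposition}\label{prop:cover}
Let $M$ be an $n\times n$ matrix with nonzero diagonal entries, and let $m\ge n-\rank M+1$ be an integer.
\begin{enumerate}
\item[(a)] There is a random nonsingular set $\tau$ with $\Pr(i\in\tau)=1/m$ for every $i$.
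\item[(b)] At least $F(n,m)$ nonempty sets are contained in nonsingular sets.
\item[(c)] If $m\le n$ and equality holds in (b), the maximal nonsingular sets partition $[n]$ into parts of sizes $n_1,\dots,n_m$.
\end{enumerate}
\end{proposition}

\noindent In particular, some nonsingular set has at least $n/m$ elements. For irreducible totally nonnegative matrices, this consequence follows from the bound on Jordan blocks in \cite{FG}.

\begin{proof}
(a) Consider the column matroid of $[\,I\mid M\,]$, and the partition matroid whose bases choose, for each $i$, either column $i$ of $I$ or column $i$ of $M$. Their common bases correspond to the nonsingular sets. Give each column of $I$ weight $1-1/m$, and each column of $M$ weight $1/m$. This weighting lies in the second base polytope, and it suffices to show that it lies in the first.

Take the columns of $I$ indexed by $[n]\setminus A$ and the columns of $M$ indexed by $B$. Let $s$ be the rank of the submatrix of $M$ with rows $A$ and columns $B$, and let $t=|A|+|B|-n$. The chosen columns have rank $n-|A|+s$ and weight $n-|A|+t/m$, so we need $t\le ms$. We may assume $t\ge1$. Then $A\cap B\ne\emptyset$, and the nonzero diagonal gives $s\ge1$. Deleting a row or a column lowers the rank by at most $1$, so $s\ge t-m+1$. Hence $t\le s+m-1\le ms$.

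(b) Let $\Delta$ be the family being counted. Each $\rho\in\Delta$ has $\Pr(\rho\subset\tau)\le1/m$, and so
$$|\Delta|\ \ge\ m\sum_{\rho\in\Delta}\Pr(\rho\subset\tau)\ =\ m\,\mathbb{E}\big[2^{|\tau|}-1\big]\ \ge\ F(n,m).$$
The last step is Jensen's inequality for the piecewise linear interpolation of $k\mapsto2^k-1$, since $\mathbb{E}|\tau|=n/m$.

(c) Equality forces $|\tau|\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$, and $\Pr(\rho\subset\tau)=1/m$ for all $\rho\in\Delta$. If $\{i,j\}\in\Delta$, the events $i\in\tau$ and $j\in\tau$ then coincide. Each value of $\tau$ is nonempty, and is therefore a whole connected component of $\Delta$. Each component occurs with probability $1/m$, so there are $m$ of them.
\end{proof}

We will also need to count inside a nonsingular set without using the set itself. This requires a small combinatorial fact.

\begin{lemma}\label{lem:sets}
Given a nonempty family of $s$-element sets with empty intersection, at least $2^{s+1}-1$ sets (including $\emptyset$) are contained in members of the family.
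\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=0$ being clear. For $s\ge1$, let $B_1,\dots,B_q$ be a minimal subfamily with empty intersection, so $q\ge2$. Choose $x_i$ lying in all of these sets except $B_i$, and let $Y=\{x_1,\dots,x_q\}$. The sets $B_i\setminus Y$ have size $s-q+1$ and empty intersection. By induction they supply at least $2^{s-q+2}-1$ subsets disjoint from $Y$. Each of the $2^q-2$ nonempty proper subsets of $Y$ lies in some $B_i$, and so is the intersection with $Y$ of at least $2^{s-q+1}$ subsets of $B_i$. These counts add up to $2^{s+1}-1$.
\end{proof}

\begin{lemma}\label{lem:proper}
Let $M$ be an invertible $k\times k$ matrix with nonzero diagonal entries, where $k\ge2$. At least $F(k,2)-1$ nonempty sets are contained in nonsingular proper subsets of $[k]$.
\end{lemma}

\begin{proof}
Deleting one index leaves a matrix of rank at least $k-2$, to which Proposition~\ref{prop:cover} applies with $m=2$. For each $i$, at least $F(k-1,2)$ of our sets therefore avoid $i$. Put $h=\lfloor(k-1)/2\rfloor$. Since $F(k,2)-F(k-1,2)=2^h$, it is enough to find an index lying in $2^h-1$ of our sets.

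If a nonsingular proper subset has more than $h$ elements, any of its elements will do. Otherwise, for each $j$, the random subset of $[k]\setminus\{j\}$ from Proposition~\ref{prop:cover}(a) always has exactly $h$ elements, because its mean size is $(k-1)/2$. Fix $i$. For every $j\ne i$, some nonsingular $h$-element set then contains $i$ but not $j$. Remove $i$ from these sets and apply Lemma~\ref{lem:sets} with $s=h-1$.
\end{proof}

\section{Fully flexible networks}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:exist} and \ref{thm:converse}}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:exist}}]
A rank $1$ network has $M=xy^\top$ with $x_iy_i>0$. Conjugating by $\diag(y)$ and using Lemma~\ref{lem:basic}(iii), we may assume $M=T\one$. Number the neurons compatibly with $\prec$.

The zero matrix is admissible. We build the matrix \eqref{eq:W} from it by filling in the columns $j=1,\dots,n$ in turn. After step $j$, the support is the restriction of $\prec$ to $\{1,\dots,j\}$, and all new relations involve $j$. By Lemma~\ref{lem:admissible}, we can choose arbitrarily small numbers $a_1\ge\dots\ge a_n>0$ for which $W$ is admissible.

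Consider the network with matrix $T(\one-W)$. Every $f_\tau$ is Hurwitz, so the network is non-oscillatory. Since $\deg f_\tau=|\tau|$ exactly when $\tau$ is a chain, its code is the order complex. Every other nonempty set is flexible by Proposition~\ref{prop:isolate}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:converse}}]
A nonempty subset of a stable set is not flexible, and so it is stable. Hence the edges of $\Gamma$ are the stable pairs. By Lemma~\ref{lem:basic}, a nonempty set $\tau$ has $\det M_\tau>0$ if it is stable, and $\det M_\tau=0$ otherwise. In particular, every set containing an edge of $G$ is singular.

By Definition~\ref{def:thin}(a) and Lemma~\ref{lem:completion}, we may assume that $M=T(\one-W)$, where $W$ vanishes outside the edges of $\Gamma$. By Definition~\ref{def:thin}(b) and the same lemma, $\det W_\tau=0$ for each edge and each triangle $\tau$ of $\Gamma$.

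For an edge $\{i,j\}$ of $\Gamma$ this gives $W_{ij}W_{ji}=0$, and then
$$0<\det(\one-W)_{\{i,j\}}=W_{ij}+W_{ji}.$$
So one of the two entries is positive and the other is zero. Write $i\prec j$ when $W_{ij}>0$.

Suppose $i\prec j\prec k$, so that $i,j,k$ are distinct, and let $\tau=\{i,j,k\}$. If $\{i,k\}$ were an edge of $G$, then $\tau$ would be singular, whereas Lemma~\ref{lem:path} gives $\det(\one-W)_\tau=W_{ij}W_{jk}>0$. Thus $\tau$ is a triangle of $\Gamma$. If $k\prec i$, then $\det W_\tau=W_{ij}W_{jk}W_{ki}\neq0$, which is impossible. Therefore $i\prec k$.

So $\prec$ is a partial order, and $W$ is supported on it. By Lemma~\ref{lem:path}, the nonsingular sets are its chains, and hence the code is its order complex. The decomposition $-M=-T\one+TW$ has the required form, which is preserved by diagonal conjugation.
\end{proof}

We also record the sufficient conditions for thinness mentioned in the Introduction. The last one uses a standard common-neighbor argument (cf.\ \cite{Meshulam}).

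\begin{lemma}\label{lem:thin}
A code is thin if $\Gamma$ has an isolated vertex, or at least three connected components, or maximum degree less than $n/4-1$.
\end{lemma}

\begin{proof}
In the first case $X(G)$ is a cone, and in the second it is a join of three nonempty complexes. Both are simply connected, and (b) is clear. In the third case, any four or fewer neurons have a common neighbor in $G$, which gives (b). In a closed edge path of $G$, any three consecutive edges can then be replaced by two without changing the homology class. A closed path of length at most four lies in a cone. This gives (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

By convexity, $F(n,m)$ is the minimum of $\sum_i(2^{k_i}-1)$ over all nonnegative integers $k_1,\dots,k_m$ with sum $n$. Splitting a part into two positive parts strictly decreases this sum. Hence $F(n,m)$ is nonincreasing in $m$, and $F(n,2)>F(n,3)$ for $n\ge3$.

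\begin{proof}[{\bf Proof of Theorem~\ref{thm:rank}}]
We have $3\le m\le n$. Call a nonempty set \emph{inflexible} if it is not flexible.

\emph{The bound is attained.}
Let $\prec$ be a disjoint union of chains of sizes $n_1,\dots,n_m$, and take the network $T(\one-W)$ from the proof of Theorem~\ref{thm:exist}. Its inflexible sets are the $F(n,m)$ nonempty chains. To find its rank, suppose $(\one-W)x=0$. The row of a maximal element gives $\sum_ix_i=0$, and then $Wx=0$. The kernel of $W$ consists of the vectors supported on the $m$ minimal elements. So the kernel of $\one-W$ has dimension $m-1$, and the rank is $r$.

\emph{The upper bound.}
Consider any non-oscillatory network of rank $r$. By Lemma~\ref{lem:basic}(ii), each nonempty nonsingular set is stable or unstable. If all of them are stable, then all of their nonempty subsets are inflexible. By Proposition~\ref{prop:cover}(b), there are at least $F(n,m)$ of these.

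Otherwise, let $\tau$ be minimal among the unstable nonsingular sets, and let $k=|\tau|\ge2$. Its nonempty nonsingular proper subsets are stable. We then have three disjoint families of inflexible sets:
\begin{itemize}
\item the $2^{n-k}$ sets containing $\tau$;
\item at least $F(k,2)-1$ proper subsets of $\tau$, by Lemma~\ref{lem:proper};
\item the $n-k$ single neurons outside $\tau$.
\end{itemize}
Their total is at least $F(k,2)+(2^{n-k}-1)+(n-k)$. If $k<n$, this exceeds $F(n,3)$, because the first two terms come from a division of $n$ into three parts. If $k=n$, it equals $F(n,2)>F(n,3)$. In both cases there are strictly more than $F(n,m)$ inflexible sets.

\emph{The extremal networks.}
If there are exactly $F(n,m)$ inflexible sets, then all nonempty nonsingular sets are stable, and equality holds in Proposition~\ref{prop:cover}(b). By part (c), the maximal nonsingular sets form a partition $B_1,\dots,B_m$ with sizes $n_1,\dots,n_m$. Let $G$ be the complete multipartite graph with these parts. Every set containing an edge of $G$ is singular, and $X(G)$ is simply connected because $m\ge3$.

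By Lemma~\ref{lem:completion}, $M$ is diagonally conjugate to $T(\one-W)$, where $W$ is block-diagonal and $\det W_\tau=0$ for every nonempty $\tau$ inside a block. A shortest directed cycle of $W$ would have no chords, and would give a nonzero principal minor. So $W$ is acyclic. Since each $B_i$ is nonsingular, Lemma~\ref{lem:path} yields a directed path through all of $B_i$.
\end{proof}

\subsection{The role of the hypotheses}\label{sec:examples}

\begin{example}\label{ex:small}
Let $n=3$ and $M=3I-\one$. All pairs are stable, and adding $\pm\varepsilon I$ shows that the triple is flexible. This network is fully flexible and non-oscillatory. Its code is a hollow triangle, which is not an order complex. So Theorem~\ref{thm:converse} fails without thinness.

If instead $M=2I-\one$, the pairs are marginal and the triple is unstable, so all three pairs are flexible. This network has rank $3$, for which the formula of Theorem~\ref{thm:rank} would give flexibility $0$.
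\end{example}

\begin{example}[an oscillatory network]
Let $n=7$ and $T=I$, and take the order generated by $1\prec2\prec3$, $4\prec5$ and $6\prec7$. Define $W$ by \eqref{eq:W}, with all $a_j=a>0$, and let $\sigma=\{1,2,3\}$. If $\tau\not\supset\sigma$, then $f_\tau$ has degree at most $2$ and is Hurwitz. If $\tau\supset\sigma$ contains $e$ comparable pairs, then
$$f_\tau(z)=1+|\tau|z+e\,a\,z^2+a^2z^3 ,$$
which is Hurwitz exactly when $a<|\tau|e$. So $W$ is admissible for $a<9$.

Now set $a=9$. By Proposition~\ref{prop:isolate} and Lemma~\ref{lem:basic}(iv), all sets that are not chains are flexible. All nonempty chains other than $\sigma$ are stable, while $f_\sigma=(1+3z)(1+27z^2)$ has imaginary roots.

The set $\sigma$ is flexible too. Increasing $a$ slightly makes it minimally unstable. To make it maximally stable, decrease $a$ slightly and give $W_{34},\dots,W_{37}$ small negative values. Every directed path on four vertices then uses exactly one negative entry. By Lemma~\ref{lem:path}, the coefficient of $z^4$ in $f_\tau$ is negative for all $\tau\supsetneq\sigma$.

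The network is thus fully flexible. Its code, a hollow triangle together with two edges, is thin but is not an order complex. It has rank $5$ and flexibility $115$, while $2^7-1-F(7,3)=114$. Hence Theorems~\ref{thm:converse} and \ref{thm:rank} both fail for oscillatory networks.
\end{example}

\begin{remark}[symmetric networks]\label{rem:sym}
A symmetric network is non-oscillatory. If it is fully flexible, all principal minors of $M$ are nonnegative, so $M$ is a Gram matrix of nonzero vectors. The edges of $G$ join the parallel vectors. Two neurons with a common neighbor in $G$ are then adjacent in $G$, and Definition~\ref{def:thin}(b) forces $\Gamma$ to have no edges.

Also, a symmetric matrix of rank $r$ has a nonsingular set of size $r$, which is either stable or unstable. By Lemma~\ref{lem:basic}(i), a symmetric rank $r$ network therefore has at least $\min(2^r-1,\,2^{n-r})$ inflexible sets.
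\end{remark}

\end{document}
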